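\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\U}{\mathtt{U}}

\begin{document}

\title{A Short Proof of the Inner Bound for Noiseless Two-Way
Communication with Energy Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a receiver can store the energy of the symbols that reach it, every
transmission changes what may be sent next. Popovski and Simeone studied
this effect for two nodes that share a fixed number of energy units over
noiseless binary links. They derived an inner bound to the capacity region
by splitting each message over several random codebooks, one per energy
level. This paper proves the same bound, for any number of units and with
vanishing average error probability, by a simpler argument. Messages are
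equally spaced points of the unit interval, and each channel use cuts a
subinterval in two. Decoding is certain to succeed once the subintervals are
no longer than the spacing, so that the analysis reduces to one law of large
numbers. The code never outputs a wrong message, and its failures are known
to both nodes. It is also shown that failures cannot in general be
eliminated: with two energy units, the bound is false for zero-error codes
of fixed length.
\end{abstract}

\section{Introduction}

A symbol that carries energy tells the recipient something about a message,
and it also gives the recipient the means to reply. Popovski and Simeone
\cite{PS} isolated this double role in a version of Shannon's two-way
channel \cite{Shannon}. Two nodes share $\U$ energy units. Sending a ``1''
hands one unit to the other node, sending a ``0'' is free, and a node
without energy has to send ``0''.

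The main result of \cite{PS} has a natural interpretation. Imagine that the
nodes transmit independent coin tosses, with biases that depend on the
energy they hold. The energy allocation is then a Markov chain, and the
result says that each node can communicate at the stationary average entropy
of its coins. A proof must therefore find a code that behaves like these
coins and still lets the messages be told apart. The difficulty is that
neither node knows in advance which coins it will need, since this depends
on the other node's message.

In \cite{PS}, each node prepares for all cases. It splits its message into
$\U$ parts and draws a random codebook for each, with a length matched to
the time that the chain is expected to spend in the corresponding state. The
codewords are multiplexed, and those that end early are extended by random
padding. The analysis then treats, for each codebook, the event that its
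state is visited too rarely and the event that codewords collide.

\subsection{Contributions and Related Work}

We give a proof in which the bias is applied only when it is needed. A
message is a point on a shifted grid in $[0,1)$. At each channel use, a node
cuts its current interval in the proportion given by the current bias, and
reports the side on which its point lies. A uniform shift makes the symbols
exactly the desired coin tosses, while the spacing of the grid keeps
different messages apart. There is thus no rate splitting, no multiplexing,
no choice of codeword lengths, and no packing lemma or union bound over
competing messages. One number per node replaces both the codebooks and the
padding. The only result quoted is the ergodic theorem for finite Markov
chains, which \cite{PS} also uses, and Remark~\ref{rem:cheb} shows how to do
without it. The complete proof is Appendix~\ref{app:inner}.

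The error criterion needs a comment. The definitions in \cite{PS} ask for
exact recovery, whereas the achievability argument there concerns an average
error probability that tends to zero; the journal version \cite{PFS} asks
for reliable communication. We prove the bound with vanishing average error
probability. This reading is necessary, since Proposition~\ref{prop:zero}
shows that the fixed-length zero-error statement is false for $\U=2$. For
completeness, we also verify the outer bound of \cite{PS} under vanishing
error, by essentially the original argument.

The closest works are \cite{PS} and \cite{PFS}. Both use codebook
multiplexing, which is also the scheme described in the survey
\cite{survey}, and we know of no other published proof. Random Shannon
strategies, sketched for a related model in \cite[Sec.~V-C]{PFS}, avoid
multiplexing but retain the random codebook and the packing step.

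The ingredients of our code are known. Interval subdivision is arithmetic
decoding, as applied to constrained channels in \cite{MLT} and to random
number generation in \cite{HH}. Message points underlie the feedback schemes
of \cite{Horstein,SF}, and subdivision of the unit square for two-way
channels is due to Schalkwijk \cite{Schalkwijk}. Li and El Gamal \cite{LE}
use random shifts to simplify the analysis of a feedback code. For a single
sequence, Vilnis \emph{et al.}\ \cite[Props.~3 and 5]{Vilnis} observe that
arithmetic decoding of a randomly shifted grid is unbiased and does not
repeat sequences of small probability. Our contribution is to show that
these ideas reduce the inner bound of \cite{PS} to a single limit.

\emph{Notation}: Logarithms are to base 2, $H(p)$ is the binary entropy
function, and $X^i=(X_1,\dots,X_i)$. We write $|\cdot|$ for the length of an
interval or the size of a finite set. The index $j\in\{1,2\}$ labels the
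nodes.

\section{System Model}
\label{sec:model}

Fix an integer $\U\ge1$. The \emph{state} $S_i\in\{0,\dots,\U\}$ is the
number of units held by Node~1 before channel use $i$, and Node~2 holds the
other $\U-S_i$. Node $j$ sends $X_{j,i}\in\{0,1\}$, which must be $0$ if it
holds no unit. Both symbols are received without noise, and
\begin{equation}
S_{i+1}=S_i-X_{1,i}+X_{2,i}.
\end{equation}
Both nodes know $S_1$. After $i$ channel uses they also know the
\emph{transcript} $T_i=(X_1^i,X_2^i)$, and hence $S_{i+1}$.

In a code of length $n$ and rates $R_1,R_2\ge0$, the messages $M_1,M_2$ are
independent, with $M_j$ uniform on $\{1,\dots,K_j\}$ and
$K_j=\lceil2^{nR_j}\rceil$. The symbol $X_{j,i}$ is a deterministic function
of $(M_j,S_1,T_{i-1})$ that always obeys the energy constraint. At the end,
Node $j$ estimates the other message from $(M_j,S_1,T_n)$. It may declare a
failure instead, which counts as an error.

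A rate pair is \emph{achievable} if there are such codes for which, from
every initial state, the probability that either node errs tends to zero as
$n\to\infty$. The capacity region $\mathcal C(\U)$ is the closure of the set
of achievable pairs.

\section{Achievable Rates}

We first describe the idea for one energy unit, and then state the general
result.

\subsection{$\U=1$ Energy Unit}

For $\U=1$, it is proposed in \cite{PS} that the holder of the unit send its
message bits until one of them is a ``1'', at which point the roles change.
Read these bits as the binary expansion of a point of $[0,1)$. Each bit then
halves the interval known to contain the point, while the interval of the
node without energy stays unchanged. An $m$-bit message is known once its
interval has length $2^{-m}$.

A node that has finished must still return the unit from time to time. This
requires no separate rule if all its message points are shifted by a common
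amount smaller than $2^{-m}$: the node simply continues with the digits of
the shift. For a uniform shift, all digits of the point are independent fair
bits.

\subsection{$\U\ge1$ Energy Units}

For general biases, it is enough to replace the halves by unequal parts. Let
$p_{j|u}$ be the probability with which Node $j$ is to send a ``1'' when it
holds $u$ units. In terms of the state, put
\[
q_1(1|u)=p_{1|u},\qquad q_2(1|u)=p_{2|\U-u},
\]
with $q_j(0|u)=1-q_j(1|u)$, and let
\begin{equation}
\phi_{x_1,x_2|u}=q_1(x_1|u)\,q_2(x_2|u).
\label{eq:phi}
\end{equation}

\begin{prop}[Inner bound of \cite{PS}]
\label{prop:inner}
Let $\U\ge1$, $p_{1|0}=p_{2|0}=0$, and $0<p_{1|u},p_{2|u}<1$ for
$1\le u\le\U$. Let $(\pi_0,\dots,\pi_\U)$ be a probability vector such that
\begin{equation}
\pi_w=\sum_{\substack{u,x_1,x_2:\\u-x_1+x_2=w}}\pi_u\,\phi_{x_1,x_2|u},
\qquad 0\le w\le\U.
\label{eq:balance}
\end{equation}
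Then $\mathcal C(\U)$ contains every rate pair with
\begin{align}
R_1&\le h_1:=\sum_{u=0}^{\U}\pi_uH(p_{1|u}),\nonumber\\
R_2&\le h_2:=\sum_{u=0}^{\U}\pi_uH(p_{2|\U-u}).
\end{align}
\end{prop}

\noindent This is \cite[Prop.~1]{PS} with its indices made
consistent.\footnote{The printed statement indexes the bias of Node~2 by the
state in some places and by that node's own energy in others. Either
convention, used throughout, gives the statement above. As in the Markov
chain analyzed in \cite[App.~A]{PS}, we also include $\pi_0$ in the
normalization and condition each transition on the state that it leaves.}
The proof views the two message points as one point of the unit square. The
points that produce a given transcript form a rectangle, whose sides play
two roles. Their product is the probability of the transcript, which makes
the state a Markov chain. Each side is also the precision with which one
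message point is known. Side $j$ shrinks at the exponential rate $h_j$, and
so it eventually isolates one of $2^{nR_j}$ equally spaced points if
$R_j<h_j$. The details are in Appendix~\ref{app:inner}.

\section{Outer Bounds}

The outer bound of \cite{PS} replaces the product (\ref{eq:phi}) by a joint
distribution. It is derived there for zero-error codes.
Appendix~\ref{app:outer} confirms it under the criterion of
Sec.~\ref{sec:model}, so that the two bounds refer to the same region.

\begin{prop}[Outer bound of \cite{PS,PFS}]
\label{prop:outer}
For each $(R_1,R_2)\in\mathcal C(\U)$, there are random variables
$(S,X_1,X_2)$ whose law $\pi_u\phi_{x_1,x_2|u}$ satisfies
(\ref{eq:balance}), with $X_1=0$ when $S=0$ and $X_2=0$ when $S=\U$, such
that
\begin{align}
R_1&\le H(X_1|X_2,S),\qquad R_2\le H(X_2|X_1,S),\nonumber\\
R_1+R_2&\le H(X_1,X_2|S).
\label{eq:outer}
\end{align}
\end{prop}

Exact recovery within a fixed number of channel uses is subject to a further
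bound, proved in Appendix~\ref{app:zero}.

\begin{prop}
\label{prop:zero}
Let $\U=2$ and $\gamma=(1+\sqrt5)/2$. If a code of length $n$, started from
some state, decodes every message pair correctly, then
$K_1K_2\le\gamma^{2n+1}$. Hence, as $n\to\infty$, the sum-rate of such codes
is at most $2\log\gamma<1.39$.
\end{prop}

\section{Numerical Results}

Suppose first that $p_{j|u}=1/2$ for all $u\ge1$. Then
$\pi_0=\pi_\U=1/(2\U)$ and all other $\pi_u$ equal $1/\U$, so that
$h_1+h_2=2-1/\U$. For $\U=2$ this is $1.5$, which exceeds the bound of
Proposition~\ref{prop:zero}. Proposition~\ref{prop:inner} therefore cannot
hold for zero-error codes of fixed length.

Next take $\U=2$, $p_{j|1}=1/2$ and $p_{j|2}=2/3$. This gives
$\pi=(3,8,3)/14$ and $h_1+h_2\approx1.536$. To illustrate the code, give
each node the four message points $1/8$, $3/8$, $5/8$, $7/8$. If Node~1 has
$5/8$, Node~2 has $3/8$, and $S_1=1$, the intervals $I_{j,i}$ after channel
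use $i$ are as follows.
\begin{center}
\begin{tabular}{ccccc}
\hline
$i$ & $S_i$ & $(X_{1,i},X_{2,i})$ & $I_{1,i}$ & $I_{2,i}$\\
\hline
1 & 1 & $(1,0)$ & $[1/2,1)$ & $[0,1/2)$\\
2 & 0 & $(0,1)$ & $[1/2,1)$ & $[1/6,1/2)$\\
3 & 1 & $(0,1)$ & $[1/2,3/4)$ & $[1/3,1/2)$\\
\hline
\end{tabular}
\end{center}
Both final intervals have length at most $1/4$, and both messages are
recovered.

\section{Conclusion}

For noiseless links and a fixed number of energy units, the inner bound of
\cite{PS} follows from cutting two intervals and tracking their lengths. The
error probability vanishes, although for $\U=2$ it cannot be made zero at
all these rates with a fixed length. The argument depends on both nodes
seeing the same transcript, and it does not address the noisy links of
\cite{PFS}.

\appendices

\section{Proof of Proposition \ref{prop:inner}}
\label{app:inner}

We have $\phi_{0,1|u}>0$ for $u<\U$ and $\phi_{1,0|u}>0$ for $u>0$. By
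(\ref{eq:balance}), all $\pi_u$ are then positive, and so are $h_1,h_2$.
Since $\mathcal C(\U)$ is closed, we may assume $R_j<h_j$.

\subsubsection{Code construction}
The code is specified by two offsets $d_1,d_2\in[0,1)$, known to both nodes.
Node $j$ represents its message by the point
\[
\theta_j=(M_j-1+d_j)/K_j\in[0,1).
\]

\subsubsection{Encoding}
Start with $I_{j,0}=[0,1)$. At channel use $i$, cut $I_{j,i-1}=[a,b)$ into
$[a,c)$ and $[c,b)$, where $c=a+(b-a)\,q_j(0|S_i)$. Node $j$ sends ``0'' if
$\theta_j$ lies in the first part and ``1'' if it lies in the second, and
that part becomes $I_{j,i}$. A node without energy has $c=b$ and sends
``0'', as required. Both nodes can compute both intervals from the
transcript, and
\begin{equation}
|I_{j,n}|=\prod_{i=1}^n q_j(X_{j,i}|S_i).
\label{eq:length}
\end{equation}

\subsubsection{Decoding}
The message points of Node $j$ are $1/K_j$ apart. Hence, if
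\begin{equation}
|I_{1,n}|\le1/K_1\quad\text{and}\quad|I_{2,n}|\le1/K_2,
\label{eq:success}
\end{equation}
then $\theta_j$ is the only one of them in the half-open interval $I_{j,n}$,
and both messages are recovered. Otherwise, both nodes declare a failure.

\subsubsection{Analysis}
Fix $S_1$, and draw $d_1,d_2$ uniformly, independently of each other and of
the messages. Then $(\theta_1,\theta_2)$ is uniform on $[0,1)^2$. The cuts
at channel use $i$ depend only on $T_{i-1}$. By induction, the points
$(\theta_1,\theta_2)$ that produce a given value of $T_i$ are thus exactly
those of the rectangle $I_{1,i}\times I_{2,i}$. Taking a ratio of areas, we
get
\begin{equation}
\Pr[X_{1,i}=x_1,X_{2,i}=x_2\mid T_{i-1}]=\phi_{x_1,x_2|S_i}.
\label{eq:coins}
\end{equation}
So $Z_i=(S_i,X_{1,i},X_{2,i})$ is a Markov chain on the triples with
$\phi_{x_1,x_2|u}>0$. It is irreducible, because the state can always move
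to each of its neighbors. By (\ref{eq:balance}), its stationary law is
$\pi_u\phi_{x_1,x_2|u}$.

For a finite irreducible chain with any initial law, and any real function
$f$, the average $\frac1n\sum_{i=1}^n f(Z_i)$ converges almost surely to the
stationary mean of $f$ \cite[Thm.~1.10.2]{Norris}. With
$f(u,x_1,x_2)=-\log q_j(x_j|u)$, this and (\ref{eq:length}) give
\begin{equation}
-\frac1n\log|I_{j,n}|\longrightarrow h_j.
\label{eq:limit}
\end{equation}
The law of the chain does not depend on $K_1,K_2$, and
$\frac1n\log K_j\to R_j<h_j$. The probability of (\ref{eq:success})
therefore tends to one.

Finally, add up the failure probabilities for the $\U+1$ initial states. The
mean of this sum over $(d_1,d_2)$ tends to zero. For each $n$, fix offsets
at which the sum is at most its mean. The resulting deterministic codes
achieve $(R_1,R_2)$. \hfill$\square$

\medskip
The two remarks below are not needed for the proof.

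\begin{rem}
\label{rem:cheb}
Only convergence in probability was used in (\ref{eq:limit}), and it has a
standard direct derivation. Let $P$ be the transition matrix of $S_i$. The
equations (\ref{eq:balance}) determine $\pi_1,\pi_2,\dots$ successively from
$\pi_0$. Thus $\pi$ spans the left kernel of $\mathrm{Id}-P$, whose range
consists of all functions with zero mean under $\pi$. Choose $v$ with
$v(u)-(Pv)(u)=H(q_j(1|u))-h_j$. By (\ref{eq:coins}), the bounded variables
\[
-\log q_j(X_{j,i}|S_i)-h_j+v(S_{i+1})-v(S_i)
\]
have mean zero given $T_{i-1}$, and so are uncorrelated. Their sum equals
$-\log|I_{j,n}|-nh_j+O(1)$ and has variance $O(n)$. Chebyshev's inequality
gives the claim.
\end{rem}

\begin{rem}
Recovery is exact if the nodes may continue beyond time $n$ until both
intervals are short enough. For fixed $K_1,K_2$, the lengths tend to zero
almost surely by (\ref{eq:limit}). So, for almost all offsets, the procedure
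ends for every message pair and every initial state. The offsets admitted in
the last step of the proof have positive measure, and we may choose among
them a pair with this property. The code then makes no errors, and it needs
more than $n$ channel uses with probability tending to zero.
\end{rem}

\section{Proof of Proposition \ref{prop:outer}}
\label{app:outer}

Fix $S_1$. We use the standard \emph{rectangle property} of two-party
protocols \cite{KN}: for any code, the message pairs that produce a given
transcript form a product set. Indeed, a pair produces the transcript
exactly when each node, given each prefix, sends the next symbol prescribed
for it, and this condition on Node $j$ involves only $M_j$. In particular,
$M_1$ and $M_2$ are independent given $T_n$.

Let $(R_1,R_2)$ be achievable. Fano's inequality shows that $H(M_1|T_n,M_2)$
and $H(M_2|T_n,M_1)$ are $o(n)$. By conditional independence, their sum is
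$H(M_1,M_2|T_n)$. Now $S_i$ is a function of $T_{i-1}$, and $X_{2,i}$ is a
function of $(T_{i-1},M_2)$. The chain rule thus gives
\begin{align*}
nR_1-o(n)&\le H(T_n|M_2)\\
&\le\sum_{i=1}^nH(X_{1,i}|X_{2,i},S_i),\\
n(R_1+R_2)-o(n)&\le H(T_n)\\
&\le\sum_{i=1}^nH(X_{1,i},X_{2,i}|S_i),
\end{align*}
and the symmetric bound for $R_2$.

Let $\mu_n$ be the average over $i$ of the laws of $(S_i,X_{1,i},X_{2,i})$.
Conditional entropy is concave in the joint law, so (\ref{eq:outer}) holds
under $\mu_n$ up to $o(1)$. Under $\mu_n$, the events $S=w$ and
$S-X_1+X_2=w$ have probabilities that differ by
$|\Pr[S_1=w]-\Pr[S_{n+1}=w]|/n\le1/n$. Any limit point of $\mu_n$ therefore
satisfies (\ref{eq:balance}), (\ref{eq:outer}) and the energy constraints.
Where $\pi_u=0$, we set $\phi_{0,0|u}=1$. Taking limit points once more
extends the result to the closure $\mathcal C(\U)$. \hfill$\square$

\section{Proof of Proposition \ref{prop:zero}}
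\label{app:zero}

Consider a transcript of length $n-k$. By the rectangle property, the
message pairs that produce it form a set $A\times B$. We show by induction
on $k$ that
\[
|A||B|\le
\begin{cases}
\gamma^{2k}&\text{if it ends in state 0 or 2},\\
\gamma^{2k+1}&\text{if it ends in state 1}.
\end{cases}
\]
The case $k=n$ gives the proposition. We may assume that $A\times B$ is not
empty.

For $k=0$, Node~2 cannot distinguish two elements of $A$, nor Node~1 two
elements of $B$. Hence $|A|=|B|=1$.

For $k\ge1$, put $c=\gamma^{2k-2}$. In state 0 or 2, only one node has a
choice. One extension of the transcript keeps the state and the other leads
to state 1, so that $|A||B|\le(1+\gamma)c=\gamma^{2k}$.

In state 1, split $A=A_0\cup A_1$ and $B=B_0\cup B_1$ according to the next
symbol sent, and let $N_{xy}=|A_x||B_y|$. By induction,
$N_{01},N_{10}\le c$ and $N_{00},N_{11}\le\gamma c$. Moreover,
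$N_{00}N_{11}=N_{01}N_{10}\le c^2$. Expanding
$(\gamma c-N_{00})(\gamma c-N_{11})\ge0$ now yields
$N_{00}+N_{11}\le(\gamma+\gamma^{-1})c$. Therefore
$|A||B|\le(2+\gamma+\gamma^{-1})c=\gamma^3c=\gamma^{2k+1}$.
\hfill$\square$

\begin{thebibliography}{99}

\bibitem{PS}
P.~Popovski and O.~Simeone, ``Two-way communication with energy exchange,''
in \emph{Proc. IEEE Inf. Theory Workshop}, 2012, pp.~592--596;
arXiv:1204.1924.

\bibitem{Shannon}
C.~E. Shannon, ``Two-way communication channels,'' in \emph{Proc. 4th
Berkeley Symp. Math. Statist. Probab.}, vol.~1, 1961, pp.~611--644.

\bibitem{PFS}
P.~Popovski, A.~M. Fouladgar, and O.~Simeone, ``Interactive joint transfer
of energy and information,'' \emph{IEEE Trans. Commun.}, vol.~61, no.~5,
pp.~2086--2097, 2013; arXiv:1209.6367.

\bibitem{survey}
S.~Ulukus, A.~Yener, E.~Erkip, O.~Simeone, M.~Zorzi, P.~Grover, and
K.~Huang, ``Energy harvesting wireless communications: A review of recent
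advances,'' 2015, arXiv:1501.06026.

\bibitem{MLT}
G.~N.~N. Martin, G.~G. Langdon, and S.~J.~P. Todd, ``Arithmetic codes for
constrained channels,'' \emph{IBM J. Res. Develop.}, vol.~27, no.~2, 1983.

\bibitem{HH}
T.~S. Han and M.~Hoshi, ``Interval algorithm for random number generation,''
\emph{IEEE Trans. Inf. Theory}, vol.~43, no.~2, 1997.

\bibitem{Horstein}
M.~Horstein, ``Sequential transmission using noiseless feedback,''
\emph{IEEE Trans. Inf. Theory}, vol.~9, no.~3, 1963.

\bibitem{SF}
O.~Shayevitz and M.~Feder, ``Optimal feedback communication via posterior
matching,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~3, 2011.

\bibitem{Schalkwijk}
J.~P.~M. Schalkwijk, ``The binary multiplying channel---A coding scheme that
operates beyond Shannon's inner bound region,'' \emph{IEEE Trans. Inf.
Theory}, vol.~28, no.~1, 1982.

\bibitem{LE}
C.~T. Li and A.~El Gamal, ``An efficient feedback coding scheme with low
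error probability for discrete memoryless channels,'' \emph{IEEE Trans. Inf.
Theory}, vol.~61, no.~6, 2015; arXiv:1311.0100.

\bibitem{Vilnis}
L.~Vilnis, Y.~Zemlyanskiy, P.~Murray, A.~Passos, and S.~Sanghai,
``Arithmetic sampling: Parallel diverse decoding for large language
models,'' in \emph{Proc. 40th Int. Conf. Machine Learning}, 2023;
arXiv:2210.15458.

\bibitem{Norris}
J.~R. Norris, \emph{Markov Chains}. Cambridge University Press, 1997.

\bibitem{KN}
E.~Kushilevitz and N.~Nisan, \emph{Communication Complexity}. Cambridge
University Press, 1997.

\end{thebibliography}

\end{document}
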